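# A COUNTING PROOF OF CONVERGENCE FOR CONSTANT-TEMPERATURE ANNEALING WITH NOISE ON A FINITE SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem of Alrefaei and Andradóttir for simulated annealing with noisy function values and a fixed temperature. The theorem concerns a finite feasible set, a connected and symmetric rule for generating candidates, and sample sizes that tend to infinity. It states that, almost surely, the most visited state is globally optimal from some iteration onward. We show that if this failed, the search would leave some set of states far more often than it entered it. The proof needs no stationary distribution and no limit theorem for Markov chains. We illustrate it on a small example and show that finiteness cannot be dropped.

## 1 INTRODUCTION

Suppose that the best of finitely many system designs must be chosen, and that their costs can only be estimated by simulation. We write this problem as

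$$\min_{x\in\mathcal S} f(x), \tag{1}$$

where $\mathcal S$ is a finite set and

$$f(x)=E[h(x,Y_x)]. \tag{2}$$

Here $h$ is deterministic, $Y_x$ is a random variable that can be simulated, and $h(x,Y_x)$ is integrable.

Alrefaei and Andradóttir (1995) attack (1) by running simulated annealing at a fixed temperature, with sample means in place of the values of $f$. Following Andradóttir (1995), they report the state visited most often. Their main result, Theorem 2 of their paper, says that under the assumptions listed in Section 2 below, this state is almost surely optimal for all large iteration numbers. They defer the proof to a working paper, which we have not seen. The journal treatment (Alrefaei and Andradóttir 1999), as we recall it, identifies the stationary distribution of the limiting transition matrix and invokes a strong law for nonhomogeneous Markov chains from Andradóttir (1995).

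The simplest earlier route known to us obtains such a strong law as in Yang (1998) and Wang and Yang (2016, Theorem 1). A law of large numbers for martingale differences shows that the visit frequencies are nearly invariant under the limiting matrix. This relation is iterated and averaged, and the ergodic theorem for the powers of an irreducible matrix gives the limit. (Alternatively, one can use compactness and the uniqueness of the stationary distribution.) To reach the annealing theorem, one then verifies that the Gibbs distribution is stationary and locates its modes.

In this paper we keep only the first step of that route, and prove it directly. Everything after it is replaced by one deterministic inequality, obtained by sorting the weighted visit counts and cutting the list at its widest gap. The only limit theorems used are the weak law of large numbers, bounded convergence, and the Borel–Cantelli lemma.

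The ingredients are classical. Lemma 1 below is essentially a special case of equation (3.17) in the arXiv version of Wang and Yang (2016), and we prove it by Rajchman's device of passing to perfect squares (see Chung 1974, Theorem 5.1.2). The symmetry of the weights $c(x,y)$ is the detailed balance of Metropolis et al. (1953). Balancing the crossings of a cut is standard (Kelly 1979), and Connors and Kumar (1989) use it to study annealing with a vanishing temperature. Hannig, Chong, and Kulkarni (2006) also analyze visit frequencies in annealing by elementary sample path methods. Cutting at a gap is a quantitative form of the discrete maximum principle (see Doyle and Snell 1984). Our contribution is to apply the cut directly to the observed counts at a single iteration, so that no limiting chain has to be analyzed.

Section 2 states the algorithm and the theorem, and Section 3 contains the whole proof. Two examples follow in Section 4, and Section 5 concludes.

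## 2 THE ANNEALING ALGORITHM FOR NOISY FUNCTIONS

Let $n$ be the number of elements of $\mathcal S$, and let $\mathcal S^*$ be the set of minimizers of $f$. We write $[t]^+=\max\{t,0\}$, and $1\{\cdot\}$ denotes an indicator. The following definition and assumptions are those of Alrefaei and Andradóttir (1995).

**Definition 1** *Each $x\in\mathcal S$ has a set of neighbors $N(x)\subseteq\mathcal S\setminus\{x\}$ and a probability distribution $R(x,\cdot)$ on $\mathcal S$, with $R(x,y)>0$ exactly when $y\in N(x)$.*

**Assumption 1** *One can pass from any state to any other in finitely many steps, each leading from a state to one of its neighbors.*

**Assumption 2** *$R(x,y)=R(y,x)$ for all $x,y\in\mathcal S$. In particular, the neighbor relation is symmetric.*

**Assumption 3** *The temperature $T>0$ is fixed, and the sample sizes $K_0,K_1,\ldots$ are given positive integers that tend to infinity.*

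We now describe their method (Algorithm 2 in their paper). Each iteration uses fresh random numbers, independent of the past.

**Algorithm 1**

**Step 0:** *Pick $X_0\in\mathcal S$. Put $m=0$, $X_0^*=X_0$, and $V_0(x)=1\{X_0=x\}$ for all $x$.*

**Step 1:** *Draw a candidate $Z_m$ from $R(X_m,\cdot)$.*

**Step 2:** *For each of $s=X_m$ and $s=Z_m$, simulate $K_m$ independent copies of $h(s,Y_s)$, and call their mean $\bar f_m(s)$.*

**Step 3:** *Put $X_{m+1}=Z_m$ with probability*

$$\exp\left(-[\bar f_m(Z_m)-\bar f_m(X_m)]^+/T\right),$$

*and put $X_{m+1}=X_m$ otherwise.*

**Step 4:** *Increase $m$ by one and put $V_m(x)=V_{m-1}(x)+1\{X_m=x\}$ for all $x$. Put $X_m^*=X_m$ if $V_m(X_m)>V_m(X_{m-1}^*)$, and $X_m^*=X_{m-1}^*$ otherwise. Return to Step 1.*

Thus $V_m(x)$ counts the occurrences of $x$ among $X_0,\ldots,X_m$. Since Step 4 changes only the count of $X_m$, induction shows that $X_m^*$ maximizes $V_m$.

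**Theorem 1** (Alrefaei and Andradóttir 1995, Theorem 2) *Let $\mathcal S$ be finite and let Assumptions 1, 2, and 3 hold. Then, with probability one, $X_m^*\in\mathcal S^*$ for all sufficiently large $m$.*

## 3 THE PROPOSED PROOF

Define

$$w(x)=e^{f(x)/T},\qquad u_m(x)=w(x)V_m(x),\qquad c(x,y)=\frac{R(x,y)}{\max\{w(x),w(y)\}}.$$

Note that $c$ is symmetric by Assumption 2, and that $c(x,y)>0$ when $y\in N(x)$. For $x\ne y$, let

$$J_m(x,y)=\sum_{i=0}^m 1\{X_i=x,\ X_{i+1}=y\}$$

count the jumps from $x$ to $y$. We first show that this count is close to $c(x,y)u_m(x)$.

**Lemma 1** *Under the hypotheses of Theorem 1, with probability one,*

$$e_m:=\sum_{x\ne y}\bigl|J_m(x,y)-c(x,y)u_m(x)\bigr|=o(m).$$

**Proof.** There are finitely many pairs $x\neq y$, so fix one. Let $q_i$ be the probability that iteration $i$ jumps to $y$ when it starts at $x$. The sample means converge in probability because $K_i\to\infty$, so bounded convergence gives

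$$q_i=R(x,y)\,E\left[e^{-[\bar f_i(y)-\bar f_i(x)]^+/T}\right]\ \longrightarrow\ R(x,y)\,e^{-[f(y)-f(x)]^+/T}=c(x,y)w(x). \tag{3}$$

Put $D_i=1\{X_i=x\}\,(1\{X_{i+1}=y\}-q_i)$ and $M_m=D_0+\cdots+D_m$. Then

$$J_m(x,y)-c(x,y)u_m(x)=M_m+\sum_{i=0}^m 1\{X_i=x\}\bigl(q_i-c(x,y)w(x)\bigr),$$

and the last sum is $o(m)$ by (3).

It remains to treat $M_m$. Since $|D_i|\le1$ and $E[D_i\mid X_0,\ldots,X_i]=0$, the $D_i$ are orthogonal and $E[M_m^2]\le m+1$. Hence $P\{|M_{j^2}|>\varepsilon j^2\}\le 2/(\varepsilon j)^2$ for all $\varepsilon>0$ and $j\ge1$, and the Borel–Cantelli lemma gives $M_{j^2}=o(j^2)$ almost surely. For $j^2\le m<(j+1)^2$ we have $|M_m-M_{j^2}|\le2j$, so $M_m=o(m)$ almost surely. ∎

**Proof of Theorem 1.** We may assume that $\mathcal S^*\ne\mathcal S$. Define the positive constants

$$\gamma=\min_{x\in\mathcal S,\ y\in N(x)}c(x,y),\qquad \delta=\min_{a\notin\mathcal S^*,\ b\in\mathcal S^*}\bigl(w(a)-w(b)\bigr).$$

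Fix a sample path and any $m\ge1$ for which $a=X_m^*$ is not optimal, and choose $b\in\mathcal S^*$. Since $a$ is a most visited state, $V_m(a)\ge V_m(b)$ and $V_m(a)\ge m/n$. Therefore

$$u_m(a)-u_m(b)\ \ge\ \bigl(w(a)-w(b)\bigr)V_m(a)\ \ge\ \delta m/n.$$

Consequently, when the $n$ numbers $u_m(x)$ are sorted, two consecutive ones differ by at least $\delta m/n^2$. Let $A$ be the set of states above this gap. Then $A$ and its complement are nonempty, and

$$u_m(x)-u_m(y)\ge\delta m/n^2\qquad\text{for all }x\in A,\ y\notin A. \tag{4}$$

Along $X_0,\ldots,X_{m+1}$, exits from $A$ alternate with entrances to $A$. Hence

$$
\begin{aligned}
1&\ \ge\ \sum_{x\in A,\ y\notin A}\bigl(J_m(x,y)-J_m(y,x)\bigr)\\
&\ \ge\ \sum_{x\in A,\ y\notin A}c(x,y)\bigl(u_m(x)-u_m(y)\bigr)-e_m\\
&\ \ge\ \gamma\delta m/n^2-e_m .
\end{aligned}\tag{5}
$$

The second inequality uses the definition of $e_m$ and the symmetry of $c$. The third uses (4) and the fact that, by Assumption 1, some state in $A$ has a neighbor outside $A$.

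Thus $e_m\ge\gamma\delta m/n^2-1$ whenever $X_m^*\notin\mathcal S^*$. By Lemma 1, almost surely this happens for only finitely many $m$. ∎

Note that $A$ depends on $m$ and on the sample path. This causes no difficulty, because (5) is deterministic and $e_m$ does not depend on $A$.

## 4 APPLICATION TO TWO EXAMPLES

Neither example is needed for the proof. The first shows the cut in the test problem of Alrefaei and Andradóttir (1995). There $\mathcal S=\{1,\ldots,10\}$, and the values of $f$ are, in order,

$$0.3,\ 0.7,\ 0.9,\ 0.5,\ 1.0,\ 1.4,\ 0.7,\ 0.8,\ 0.0,\ 0.6.$$

Take $T=1$, arrange the states in a ring, and propose each of the two adjacent states with probability $1/2$. Suppose that all ten states have been visited equally often at iteration $m$. Then $u_m$ is proportional to $e^{f}$, and cutting at the widest gap gives $A=\{6\}$. Up to an error of at most $e_m$, exits from state 6 outnumber entrances by

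$$\frac{m+1}{20}\left[(1-e^{-0.4})+(1-e^{-0.7})\right]\approx0.042\,(m+1).$$

The true excess is at most one, so almost surely such a tie cannot occur once $m$ is large.

The second example concerns finiteness, which Alrefaei and Andradóttir (1995) impose when they introduce annealing in their Section 2 but do not repeat in their theorem. The conclusion is false without it. Let $\mathcal S=\mathbb Z^3$, propose each of the six nearest neighbors with probability $1/6$, and let $f(0)=0$ and $f(x)=1$ elsewhere, with no noise. Assumptions 1 and 2 hold, and we take any $T$ and $\{K_m\}$ satisfying Assumption 3.

Only proposals made at the origin can be rejected, and these are accepted with probability $e^{-1/T}$ in every direction. The search is therefore a simple random walk with finite delays at the origin. By Pólya's theorem this walk is transient, so $V_m(0)$ is almost surely bounded. Its increments are independent and uniform, so almost surely it makes arbitrarily long runs back and forth along single edges. Hence $\max_xV_m(x)\to\infty$, and $X_m^*$ is almost surely not optimal for all large $m$.

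## 5 CONCLUSION

We have proved the theorem of Alrefaei and Andradóttir under its original hypotheses: a finite feasible set, a connected and symmetric candidate rule, a fixed temperature, and sample sizes tending to infinity. The noise needs only a finite mean, the sample sizes may grow arbitrarily slowly, and the minimizer need not be unique. Probability enters once, to compare jump counts with visit counts. The rest follows from the fact that a path cannot leave a set twice without entering it in between.
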